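# How Far Does Encouragement Go? Strategic Experimentation with Pessimistic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renault, Solan and Vieille showed that, with private outcomes, pure reasonable equilibria of the two-player exponential bandit game come within two experiments of the social optimum, or exceed it. We ask how likely this is when players may mix. For $n$ players who move in turn, we bound the probability of each amount of experimentation in every reasonable equilibrium, under every policy of public disclosure of outcomes. The bound has two consequences, both for priors above the one-player cut-off. First, let outcomes be private, fix the success probability $\lambda$, and let the prior odds be a fixed generic multiple of that cut-off. As the discount factor $\delta$ tends to one, every reasonable equilibrium stops where a single agent would, with probability $1-O(1-\delta)$ in the bad state. Second, let $\lambda\to0$ with normalized prior odds $e^{-\kappa/\lambda}$, where $\kappa>0$. Some disclosure policy and reasonable equilibrium close a positive fraction of the gap to the social optimum if and only if $\kappa<\frac{\pi^2}{6}(1-\frac1n)$. We compute the largest such fraction.

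## 1 Introduction

Agents who learn from one another's trials tend to give up too early. In the exponential bandit model of Keller, Rady and Cripps (2005), played in discrete time with public outcomes, a group stops at the same belief as an isolated agent (Heidhues, Rady and Strack, 2015).

Renault, Solan and Vieille (2025), henceforth RSV, identify a force that works against this when outcomes are private and choices are public. A player who has failed can continue as if he had succeeded, and so draw further experiments from the other player. RSV study *reasonable* equilibria, in which a player who picks the safe arm is believed to have failed. Let $N^*$ and $N^{**}$ be the numbers of failures after which a single agent and a planner stop. For priors above the one-player cut-off, RSV prove that every pure reasonable equilibrium produces at least $N^{**}-2$ experiments. Pure reasonable equilibria need not exist, however. For mixed ones, they show that beliefs fall below their *encouragement cut-off* with positive probability.

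How large is that probability? And if it is small, can some arrangement between private and public outcomes raise it?

We answer both questions for pessimistic priors and any number $n$ of players. Pessimism is measured by $\ell_0$, the ratio of the expected gain to the expected loss from a single pull of the risky arm. When $\ell_0$ is small, experiments are made almost entirely for their informational value.

With private outcomes, encouragement is then rare in *every* reasonable equilibrium. Take two players, fix a success probability $\lambda\le 1/5$, and let $\ell_0$ be a fixed generic multiple, larger than one, of the one-player cut-off. In the bad state, the inequality of RSV holds with probability of exact order $1-\delta$ as $\delta\to1$. With probability $1-O(1-\delta)$, there are exactly $N^*$ experiments.

Our main result covers all policies of public disclosure. We determine the largest equilibrium probability of each amount of experimentation between $N^*+2$ and $N^{**}-n+1$, up to factors that are polynomial in $\lambda$ for fixed $n$. As $\lambda\to0$, this yields a sharp threshold, on the exponential scale, at
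$$\ell_0=\exp\Big\{-\frac{\pi^2}{6\lambda}\Big(1-\frac1n\Big)\Big\}.$$
Below the threshold, no policy closes a positive fraction of the gap $N^{**}-N^*$. Above it, an explicit policy closes an explicit fraction, and no policy does better.

The reason is as follows. An experiment beyond $N^*$ must be paid for by later experiments of others, and these must be paid for in turn. The chain can end only with a player who thinks it fairly likely that someone has already succeeded. In the bad state, such optimism has probability of order $\ell_0$ at most. Each link multiplies this probability by a limited factor, and the product of the factors gives the threshold.

Section 2 presents the model and Section 3 the relevant cut-offs. Section 4 states the results and sketches the arguments. Section 5 discusses related work. Complete proofs are in Appendices A to E.

## 2 Model

There are $n\ge2$ players. In each period, players $1,\dots,n$ choose in this order between a safe arm $S$ and a risky arm $R$. Choices are public, and the discount factor between periods is $\delta\in(0,1)$.

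The safe arm pays zero. Each pull of the risky arm, called an *experiment*, costs $c>0$. The state $\theta$ is $G$ with probability $p_0\in(0,1)$, and $B$ otherwise. In state $B$ all experiments fail. In state $G$ they succeed independently with probability $\lambda\in(0,1)$. A success pays a prize, and the expected net gain from an experiment in state $G$ is $g>0$. We write $b:=1-\lambda$.

Each player observes his own outcomes. In addition, a public signal is drawn from a finite set after each move. Its law may depend on the public history and on all outcomes so far, but not otherwise on $\theta$. We call this commonly known rule a *disclosure policy*. Constant signals give the case of *private payoffs*, and signals that report each outcome give the case of *public payoffs*. Delayed disclosure and public randomization are also included.

For a player who is certain that $\theta=G$, it is dominant to choose $R$, and we consider only strategies that do so. A profile $\sigma$ specifies, for each public history $h$, the probability $\sigma(h)$ that the active player chooses $R$ if he has not been successful.

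**Definition 1.** Beliefs are *reasonable* for $\sigma$ if they are limits of Bayesian beliefs along profiles that converge to $\sigma$, in which unsuccessful players use both arms with positive probability and successful players choose $R$. A *reasonable equilibrium* is a profile that is sequentially rational given such beliefs.

After a signal that cannot occur without a success, everyone is certain that $\theta=G$. For two players and private payoffs, Definition 1 is the concept of RSV (see the proof of their Lemma 1), and an equilibrium exists by their Proposition 3.

We number experiments from zero, so that *experiment $k$* is preceded by exactly $k$ others. The total number of experiments is $N_{\rm e}$. Thus experiment $k$ takes place if and only if $N_{\rm e}>k$. **Throughout, $\mathbf P$ and $\mathbf E$ are conditional on $\theta=B$.**

## 3 Benchmarks and encouragement cut-offs

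### 3.1 One player and the social optimum

We express beliefs as odds of $G$ against $B$, multiplied by $g/c$. The prior, and the belief after $k$ observed failures, are
$$\ell_0:=\frac{p_0\,g}{(1-p_0)\,c},\qquad \ell_k:=b^k\ell_0 .$$
A myopic agent experiments when the odds exceed 1.

A single forward-looking agent uses the cut-off $\ell^*$ below. As in RSV, the planner is a single agent who controls all moves and discounts by $\beta:=\delta^{1/n}$ between moves. His cut-off is $\ell^{**}$:
$$\ell^*=\frac{1-\delta}{1-\delta b},\qquad \ell^{**}=\frac{1-\beta}{1-\beta b}.$$
We set $N^*:=\min\{k:\ell_k<\ell^*\}$ and $N^{**}:=\min\{k:\ell_k<\ell^{**}\}$.

### 3.2 A thought experiment

Define
$$x_k:=\frac{\delta\lambda\ell_k}{1-\delta},\qquad y_k:=1-\ell_k-x_k=1-\frac{\ell_k}{\ell^*}.$$
In suitable units (Lemma 3), $x_k$ is the value of experiment $k$ to an onlooker, and $y_k$ is its net cost to the player who makes it. Note that $y_k>0$ if and only if $k\ge N^*$.

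Let
$$s(z):=1+z+\dots+z^{n-1},\qquad \widehat\ell(z):=\frac{1-\delta}{1-\delta+\delta\lambda s(z)}.$$
Then
$$-y_k+x_k(z+\dots+z^{n-1})=\ell_k/\widehat\ell(z)-1. \tag{1}$$

Suppose a player knows that all $k$ past experiments have failed. If he experiments, the next player follows with probability $q$, the one after him follows with conditional probability $q$, and so on around the table. All outcomes are then revealed, and experimentation ends unless one was a success. By (1), the first player gains from this if and only if $\ell_k>\widehat\ell(qb)$.

This family contains the known cut-offs. We have $\ell^*=\widehat\ell(0)$ and $\ell^{**}=\widehat\ell(1/\beta)$. For $n=2$, the encouragement cut-off $\widehat p$ of RSV corresponds to $\widehat\ell(\delta b)$.

For $k\ge N^*$, let $z_k$ be the minimum of 1 and the positive solution of $\widehat\ell(z)=\ell_k$. Our results are stated in terms of
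$$\Gamma_k:=\prod_{l\ge k}\frac1{z_l}.$$
Only factors with $l<N^{**}$ can differ from 1.

## 4 Main results

### 4.1 Statements

Set $T:=\lceil\lambda^{-1}\log(4n/\lambda)\rceil$.

**Theorem 1.**

*(i) For all parameters, every disclosure policy, every reasonable equilibrium and every $k\ge N^*$,*
$$\mathbf P(N_{\rm e}>k)\le 7nT^2\,\ell_0\Gamma_k .$$

*(ii) If $\ell^*\le\ell_0\le\frac12$, there are a disclosure policy and a reasonable equilibrium such that $\mathbf P(N^*\le N_{\rm e}\le N^{**})=1$ and, for all $k$ with $N^*<k\le N^{**}-n$,*
$$\mathbf P(N_{\rm e}>k)\ge\min\{1,\ n^{-2}\lambda^{2n-1}\,\ell_0\Gamma_k\}.$$

The product $\Gamma_{N^*+1}$ is bounded independently of the discount factor and of the prior. Let
$$\kappa_n:=\frac{\pi^2}{6}\Big(1-\frac1n\Big).$$

**Corollary 1.** *For all parameters, every disclosure policy and every reasonable equilibrium,*
$$\mathbf P(N_{\rm e}>N^*+1)\le 7nT^2e^{\kappa_n/\lambda}\,\ell_0 .$$

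The corollary does not extend to Nash equilibria. With two players and private payoffs, RSV (Section 5.1) exhibit one with $N_{\rm e}=2N^*$ whenever $\ell_0\ge\ell^*$.

The next theorem shows that the constant $\kappa_n$ cannot be improved. For $0<t<\log n$, define $f(t)>0$ by $s(e^{-f(t)})=e^t$, and set $f(t)=0$ for $t\ge\log n$. Let
$$I(t):=\int_t^\infty f(u)\,du.$$
For two players, $f(t)=-\log(e^t-1)$ on $(0,\log2)$. On $[0,\log n]$, the function $I$ decreases strictly from $\kappa_n$ to 0 (Appendix D). Let $t(\kappa)$ solve $I(t)=\kappa$ if $0<\kappa<\kappa_n$, and set $t(\kappa):=0$ if $\kappa\ge\kappa_n$.

**Theorem 2.** *Fix $n$, and consider a sequence of games with $\ell_0\ge\ell^*$, $\lambda\to0$ and $\lambda\log(1/\ell_0)\to\kappa\in(0,\infty]$. Then $\lambda(N^{**}-N^*)\to\log n$, and the following hold.*

*(i) For any disclosure policies and reasonable equilibria, and any $\varepsilon>0$,*
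$$\mathbf P\big(\lambda(N_{\rm e}-N^*)>t(\kappa)+\varepsilon\big)\to0.$$

*(ii) For suitable policies and reasonable equilibria, $\lambda(N_{\rm e}-N^*)\to t(\kappa)$ in probability.*

The largest fraction of the gap that can be closed is therefore $t(\kappa)/\log n$. It is positive if and only if $\kappa<\kappa_n$. The threshold is $\pi^2/12$ for two players, and is less than twice that for any number of players.

We now return to the game without signals.

**Theorem 3 (Private payoffs).** *Fix $n$, $\lambda$ and $\rho>1$ such that $\rho b^k\neq1$ for all integers $k$, and let $\ell_0=\rho\ell^*$. There are constants $C,C'>0$ such that, for all $\delta$ close enough to 1, every reasonable equilibrium of the game with private payoffs satisfies*
$$\mathbf P(N_{\rm e}\ne N^*)\le C(1-\delta)\qquad\text{and}\qquad \mathbf P(N_{\rm e}\ge N^{**}-n)\ge C'(1-\delta).$$
*If $b^{n+1}>1/n$, both probabilities are of exact order $1-\delta$.*

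One may think of $p_0$ and $c$ as fixed, with the present value $g/(1-\delta)$ of a good arm converging to a constant. For $n=2$, the last condition holds when $\lambda\le1/5$.

If $\rho<1/b$, then with probability close to one the players make a single experiment, while for small $\lambda$ the planner makes about $(\log n)/\lambda$. This is consistent with Theorem 4 of RSV, which concerns pure equilibria. When $b^{n+1}>1/n$ and $\delta$ is close to 1, Theorem 3 implies that no reasonable equilibrium is pure.

**Remark 1.** We do not know whether private payoffs alone attain the limit in Theorem 2(ii), since our construction uses signals. The upper bounds are informative only when $\ell_0$ is small relative to $\lambda$. In particular, they say nothing when $\lambda\to0$ with $\ell_0$ fixed.

**Remark 2.** In the mixed example of RSV (December 2025 version, Section G.4), the probability $\alpha$ that player 1 repeats a failed experiment does not vanish as $\delta\to1$. This is at odds with Theorem 3. That value is computed from their cut-off $p_2^*$, which was derived for an opponent whose choices are uninformative. When player 1 mixes, Lemma 3 gives the indifference condition $\lambda\ell_0/\alpha+\lambda\ell_1=y_2$ for player 2, so that $\alpha$ is of order $1-\delta$.

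### 4.2 Proof sketches

*Theorem 1(i).* We first show that information cannot be withheld for long. By choosing $S$ and waiting, a player learns what the others know at a cost proportional to his own odds, with a constant that does not depend on $\delta$. Since odds form a supermartingale in state $B$, the threat of withholding information is worth at most a multiple of $\ell_0$ on average. All remaining incentives must come from later experiments.

We then add up the incentive constraints, with weights that grow by the factor $1/z_l$ at experiment $l$. That experiment rewards at most $n-1$ earlier ones, namely the latest experiment of each other player. The definition of $z_l$ ensures that its weighted cost covers these weighted rewards, so the sum telescopes.

*Theorem 1(ii).* Player 1 experiments alone until $N^*$ is almost reached, and then all players take turns. If nobody has succeeded, the policy announces this at random, at a rate that makes each experiment worth the next $n-1$. The longer the silence lasts, the more likely an early success of player 1 becomes. This sustains the last round.

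*Theorem 2.* The quantity $\lambda\log\Gamma_k$ is essentially a Riemann sum for $I$.

*Theorem 3.* The first inequality comes from Theorem 1(i). For the second, suppose that a failed player were expected to continue with a probability much smaller than $1-\delta$. Continuing would then convince all the others, and he would strictly prefer to do so.

## 5 Related literature

The encouragement effect goes back to Bolton and Harris (1999). Hörner, Klein and Rady (2022) determine when equilibria with public payoffs are efficient in the frequent-action limit. With conclusive good news, experimentation cannot be sustained below the one-player cut-off.

Heidhues, Rady and Strack (2015) show that private payoffs and cheap talk can restore efficiency for sufficiently optimistic priors. Our upper bound shows that, under reasonable beliefs, some optimism is needed whatever is publicly disclosed. The two-player game, the refinement and the thought-experiment approach to cut-offs are due to RSV. Dong (2018) obtains a related effect when one player is better informed at the outset.

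That a small doubt can be amplified backwards to support cooperation is the idea of Kreps, Milgrom, Roberts and Wilson (1982). Neyman (1999) shows that an exponentially small departure from common knowledge of the horizon suffices in repeated games. Here the doubt is produced by the experiments themselves. The number of amplification steps is limited by the distance between two cut-offs, and we find the optimal rate at each step.

Pooling failures with successes to induce exploration appears in Kremer, Mansour and Perry (2014) and Che and Hörner (2018), for short-lived agents. Halac, Kartik and Liu (2017) and Chen, Eraslan, Ishida and Yamashita (2024) study disclosure to long-lived experimenters. In our game the policy cannot hide choices, and choices eventually reveal outcomes. This limits what any policy can do.

## References

Bolton, P. and C. Harris (1999). Strategic experimentation. *Econometrica* 67, 349–374.

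Che, Y.-K. and J. Hörner (2018). Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* 133, 871–925.

Chen, C.-H., H. Eraslan, J. Ishida and T. Yamashita (2024). Optimal feedback dynamics against free-riding in collective experimentation. ISER Discussion Paper 1247.

Dong, M. (2018). Strategic experimentation with asymmetric information. Working paper.

Halac, M., N. Kartik and Q. Liu (2017). Contests for experimentation. *Journal of Political Economy* 125, 1523–1569.

Heidhues, P., S. Rady and P. Strack (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory* 159, 531–551.

Hörner, J., N. Klein and S. Rady (2022). Overcoming free-riding in bandit games. *Review of Economic Studies* 89, 1948–1992.

Keller, G., S. Rady and M. Cripps (2005). Strategic experimentation with exponential bandits. *Econometrica* 73, 39–68.

Kremer, I., Y. Mansour and M. Perry (2014). Implementing the "wisdom of the crowd". *Journal of Political Economy* 122, 988–1012.

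Kreps, D., P. Milgrom, J. Roberts and R. Wilson (1982). Rational cooperation in the finitely repeated prisoners' dilemma. *Journal of Economic Theory* 27, 245–252.

Neyman, A. (1999). Cooperation in repeated games when the number of stages is not commonly known. *Econometrica* 67, 45–64.

Renault, J., E. Solan and N. Vieille (2025). Strategic experimentation with private payoffs. arXiv:2512.06180. Revised in 2026 as *Strategic experimentation with privately observed payoffs*. Our numbering follows the 2025 version.

## A Preliminaries

### A.1 Cut-offs

**Lemma 1.**

*(a) $1-\delta\le\ell^*\le(1-\delta)/\lambda$, and $b^j\ge1/n$ for $0\le j<N^{**}-N^*$.*

*(b) The sequence $(z_k)$ is nondecreasing, $z_k\ge\lambda$ for $k>N^*$, and $z_k=1$ for $k\ge N^{**}$.*

*(c) If $N^*\le k\le N^{**}-n$, then $\ell_k>\widehat\ell(b)$, that is, $z_k<b$.*

*(d) For $k\ge N^*$, $x_k(z_k+\dots+z_k^{n-1})\le y_k$, with equality if $z_k<1$.*

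**Proof.** The first part of (a) follows from $\lambda\le1-\delta b\le1$. Since $1-\beta\ge(1-\delta)/n$ and $\beta\ge\delta$, we have $\ell^{**}\ge\ell^*/n$, which gives the second part.

Statement (d) follows from (1). So does the formula
$$s(z_k)=\min\Big\{n,\ \frac{\ell^*}{\ell_k}\cdot\frac{1-\ell_k}{1-\ell^*}\Big\}. \tag{2}$$
If $k>N^*$ and $z_k<1$, then $1/(1-z_k)\ge s(z_k)\ge1/b$, so $z_k\ge\lambda$. The rest of (b) holds because $\widehat\ell$ is decreasing and $\ell^{**}<\widehat\ell(1)$.

For (c), we have $\ell_{k+n-1}\ge\ell^{**}$, while $\widehat\ell(b)=\ell^{**}s(\beta)/s(\beta b)<b^{1-n}\ell^{**}$. ∎

### A.2 Beliefs

Fix a policy and a profile $\sigma$. Let $H$ be the set of public histories whose signals are possible when all experiments fail. We treat moves and signals as separate steps, so $hS$ and $hR$ denote histories just after a move. Let $n_{\rm e}(h)$ be the number of experiments along $h$.

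At each $h\in H$ we give a *weight* to every list of outcomes of these experiments. Initially, the empty list has weight $\ell_0$. Weights are updated as follows, where $i$ is the active player.

- If $i$ chooses $S$, the lists in which $i$ has been successful get weight zero.
- If $i$ chooses $R$ at $h$, the weights of those lists are divided by $\sigma(h)$. Each list is then extended by a success or a failure, and its weight is split in proportions $\lambda$ and $b$.
- A signal multiplies the weight of a list by the probability of the signal given that list, divided by its probability given that all experiments failed.

We use the conventions $a/0=\infty$ for $a>0$, and $0/0=0\cdot\infty=0$.

If unsuccessful players use both arms with positive probability, Bayes' rule shows that the weight of a list is $g/c$ times the odds, given $h$, of "$G$ and this list" against $B$. Each weight is a constant times finitely many factors $1/\sigma(h')$. The same formulas therefore describe the limits in Definition 1.

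Let $L(h)$ be the total weight, and $L_i(h)$ the total weight of the lists in which $i$ is unsuccessful. Then $L_i(h)$ is the belief of an unsuccessful player $i$. If it is infinite, he is certain that $\theta=G$. The list with no success has weight $\ell(h):=\ell_{n_{\rm e}(h)}$. We write
$$w_i(h):=L_i(h)-\ell(h).$$

**Lemma 2.** *In state $B$, from any history in $H$ at which the process in question is finite, the following hold.*

*(a) If all players follow $\sigma$, then $L$ is a supermartingale.*

*(b) Let $e_i$ count the experiments of player $i$ from the starting history. Then $b^{-e_i}L_i$ is a supermartingale whatever $i$ does, provided that each other player either follows $\sigma$, or chooses $R$ only when all lists in which he is successful have weight zero.*

*Moreover, if $i$ is active at $h$, then $L(hS)=L_i(h)\le L(hR)$.*

**Proof.** A signal does not increase the expected weight of any list. Consider a move by a player who follows $\sigma$. Before the split, the weight of a list in which he is successful is divided by $\sigma(h)$ with probability $\sigma(h)$, and is set to zero otherwise. Its expectation does not increase. For the other players allowed in (b), no positive weight is ever divided. Finally, the split preserves $L$ and $L_i$, except that an experiment of $i$ multiplies $L_i$ by $b$. The last statement is immediate from the updating rules. ∎

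### A.3 Payoffs

Let $i$ be active and unsuccessful at $h\in H$, with $L_i(h)<\infty$. He may use any strategy, while the others follow $\sigma$. Let $h_0=h,h_1,\dots$ be the histories at his successive turns, and $a_0,a_1,\dots$ his choices. His *round $t$* consists of the $n$ moves that start at $h_t$.

Relative to knowing $\theta$, he loses $c$ when he chooses $R$ in state $B$, and $g$ when he chooses $S$ in state $G$. The latter happens only when he is unsuccessful, and only at histories that have positive probability in state $B$. Divide his expected discounted loss by $c$ times the probability he assigns to $B$. The result is the expectation in the following expression, so he maximizes
$$U:=\frac{\ell(h)}{1-\delta}-\mathbf E\sum_{t\ge0}\delta^t\big(\mathbf 1_{\{a_t=R\}}+\mathbf 1_{\{a_t=S\}}L_i(h_t)\big). \tag{3}$$
We write $U(h)$ for the value of $U$ when he follows $\sigma$.

**Lemma 3.** *$U=\mathbf E\sum_{t\ge0}\delta^tr_t$, where $r_t$ is the sum of the following terms:*

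- *$-y_k$ if $i$ makes experiment $k$ at $h_t$;*
- *$-w_i(h_t)$ if $i$ chooses $S$ at $h_t$;*
- *$+x_k$ for each experiment $k$ made by another player in round $t$.*

**Proof.** Summation by parts gives
$$\frac{\ell(h)}{1-\delta}=\sum_{t\ge0}\delta^t\Big(\ell(h_t)+\frac{\delta}{1-\delta}\big(\ell(h_t)-\ell(h_{t+1})\big)\Big).$$
The second term in the bracket is the sum of $x_k$ over all experiments of round $t$. Substitute this into (3). All series converge absolutely in expectation, by Lemma 2(b). ∎

## B Proof of Theorem 1(i)

Fix a policy and a reasonable equilibrium $\sigma$. Set $K:=N^*+T$. We have $T\ge\max\{3,1/\lambda\}$ and $b^T\le\lambda/(4n)$. By Lemma 1(a),
$$\sum_{l\ge K}x_l\le\frac{\ell_K}{1-\delta}\le\frac1{4n}. \tag{4}$$
By (3) and (4),
$$U(h)\le-\tfrac12\quad\text{whenever } n_{\rm e}(h)\ge K\text{ and }\sigma(h)>0. \tag{5}$$

### B.1 The cost of waiting for information

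**Lemma 4.** *Let $D:=2nT$. If $j$ is active at $h\in H$, with $n_{\rm e}(h)\ge N^*$ and $L_j(h)<\infty$, then $U(h)\ge-D\,L_j(h)$.*

**Proof.** Let $D_0$ be the smallest nonnegative constant for which the inequality holds at all such histories, for all players. Choosing $S$ until certain of $G$ shows that $D_0\le1/(1-\delta)<\infty$. By (5), a player $i$ with finite odds makes an experiment numbered $K$ or higher only if $2D_0L_i\ge1$.

Fix $h$ and $j$, and write $m:=L_j(h)$. Consider the following strategy of $j$, used until he is certain of $G$. He chooses $S$ at $h$. At a later turn he chooses $R$ if and only if all three conditions below hold:

1. he chose $S$ at his previous turn;
2. someone has experimented since that turn;
3. the others have made more than $(n-1)T$ experiments since $h$.

We bound the negative terms of Lemma 3 under this strategy.

*Experiments of $j$.* Let $Z_i$ be the number of experiments made after $h$ by a player $i\ne j$. Player $j$ chooses $R$ only when his previous choice was $S$, so Lemma 2(b) applies to $i$. The starting value is $L_i(hS)\le L(hS)=m$.

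For $t\ge T$, the event $Z_i>t$ requires $2D_0L_i\ge1$ at some history where $e_i=t$. The maximal inequality for nonnegative supermartingales gives $\mathbf P(Z_i>t)\le2D_0mb^t$. Hence
$$\mathbf E(Z_i-T)^+\le 2D_0mb^T/\lambda\le D_0m/(2n).$$
By conditions 2 and 3, player $j$ experiments at most $\big(\sum_{i\ne j}Z_i-(n-1)T\big)^+$ times. Each experiment costs him at most 1, so the expected total is at most $D_0m/2$.

*Choices of $S$.* These are of three kinds.

- The choice at $h$, and those that follow one of his own experiments. By Lemma 2(b) and optional stopping, the one that follows his $r$-th experiment costs at most $mb^r$ in expectation. The total, including $r=0$, is at most $m/\lambda$.
- Those at which conditions 1 and 2 hold but 3 fails. There are at most $(n-1)T$ of them. Each occurs at a stopping time, and so costs at most $m$ in expectation.
- Those at which condition 1 holds but 2 fails. The last choice of every player was then $S$, so $w_j=0$.

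Sequential rationality yields $U(h)\ge-m(nT+D_0/2)$. Hence $D_0\le nT+D_0/2$. Since $D_0$ is finite, $D_0\le2nT$. ∎

### B.2 Adding up the incentive constraints

Theorem 1(i) is the case $h=\emptyset$ of the next result.

**Proposition 1.** *Let $h\in H$ satisfy $M:=L(h)<\infty$, and let play follow $\sigma$ from $h$. For every $k\ge\max\{N^*,n_{\rm e}(h)\}$,*
$$Q_k:=\mathbf P(N_{\rm e}>k\mid h)\le7nT^2M\,\Gamma_k.$$

**Proof.** All expectations refer to the play from $h$. If $\ell_k>1/3$, then $M>1/3$ and the claim is trivial. Assume $\ell_k\le1/3$.

For $l\ge k$, let $\chi_l$ be the indicator that experiment $l$ takes place. If it does, let $m_l$ and $U_l$ be the odds and the value of the player who makes it, at the history where he makes it. Otherwise set $m_l=U_l=0$.

By Lemma 2, $m_l$ is at most the value of $L$ just after that move. Optional stopping gives $\mathbf E m_l\le M$. For $l\ge K$, (5) and Lemma 4 give
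$$U_l^+=0\qquad\text{and}\qquad Q_l\le2DM. \tag{6}$$
This proves the claim for $k\ge K$. Assume now that $k<K$.

Let $\nu(j)$ be the number of the next experiment by the player who makes experiment $j$. If there is none, set $\nu(j)=\infty$, with $U_\infty:=0$. An action that is played in equilibrium is optimal, so $U_j$ is the value of choosing $R$.

Apply Lemma 3 up to experiment $\nu(j)$. Dropping the terms $-w_i$, replacing $U_{\nu(j)}$ by its positive part and ignoring discounting can only increase the result. By Lemma 4, $U_j\ge U_j^+-Dm_j$. Hence, for $k\le j<K$,
$$\mathbf EU_j^++y_jQ_j\le DM+\mathbf E\Big[\sum_{j<l<\nu(j)}x_l\chi_l+U^+_{\nu(j)}\Big]. \tag{7}$$

Set $A_k:=1$ and $A_j:=A_{j-1}/z_j$ for $j>k$. These weights are nondecreasing and at most $\Gamma_{k+1}$. Since $(z_j)$ is nondecreasing, $A_{l-d}\le z_l^dA_l$ for $0\le d\le l-k$. Multiply (7) by $A_j$ and sum over $k\le j<K$. There are at most $T$ terms. We bound the right-hand side along each play.

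- A term $U_l^+$ appears at most once, with a coefficient $A_j\le A_l$. It vanishes if $l\ge K$.
- A term $x_l\chi_l$ appears for those $j$ with $j<l<\nu(j)$. Each such $j$ is the latest experiment of a player other than the one who makes experiment $l$. There are thus at most $n-1$ of them, and they are distinct.
- For $l<K$, these terms therefore contribute at most $A_l(z_l+\dots+z_l^{n-1})x_l\chi_l\le A_ly_l\chi_l$, by Lemma 1(d).
- By (4) and (6), the terms $x_l\chi_l$ with $l\ge K$ together contribute at most $n\Gamma_{k+1}Q_K/(4n)\le DM\Gamma_{k+1}/2$ in expectation.

Every term with $k<l<K$ is thus cancelled by the corresponding term on the left-hand side. What remains implies
$$y_kQ_k\le(T+\tfrac12)DM\,\Gamma_{k+1}.$$
Lemma 1(d) gives $y_k\ge z_kx_k=z_k(1-\ell_k-y_k)$, so $y_k\ge z_k(1-\ell_k)/2\ge z_k/3$. Since $T\ge3$,
$$Q_k\le3(2T+1)nT\,M\Gamma_k\le7nT^2M\Gamma_k.\qquad∎$$

## C Proof of Theorem 1(ii)

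Assume $\ell^*\le\ell_0\le1/2$, so that $N^*\ge1$. We check one-step deviations, using Lemma 3.

### C.1 An equilibrium with public payoffs

Suppose all outcomes are public, and designate one player as the *worker*. Absent a success, the worker experiments if and only if $n_{\rm e}(h)<N^*$, and the others choose $S$.

The worker faces the one-player problem, so his strategy is optimal. His value after $k$ failures is
$$V_k:=\sum_{l=k}^{N^*-1}\delta^{l-k}(-y_l)\ge0.$$
Any other player gets $X_k:=\sum_{l=k}^{N^*-1}\delta^{l-k}x_l$ by conforming, and $-y_k+X_{k+1}$ by deviating. For $k\ge N^*$, deviating is worse because $y_k>0$. For $k<N^*$,
$$X_k-X_{k+1}=x_k-(1-\delta)X_{k+1}\ge x_k-\ell_k\ge x_k+\ell_k-1=-y_k,$$
because $\ell_k\le1/2$. This is therefore an equilibrium, with $N_{\rm e}=N^*$ in state $B$. It proves the statement if $N^{**}-n\le N^*$. Assume from now on that $N^{**}-n>N^*$.

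### C.2 The policy and the strategies

Let $F$ be the largest integer such that $F\le N^{**}-n$ and $F\equiv N^*-1 \pmod n$. Then $F\ge N^*-1$ and $N^{**}-n\le F+n-1<N^{**}$.

Set $\eta:=\lambda\ell_0/n$. Define $q_k:=1$ for $k<N^*$, and
$$q_k:=\min\Big\{1,\ \eta\prod_{l=k}^{F}\frac b{z_l}\Big\}\qquad\text{for }N^*\le k\le F+n-1,$$
where an empty product equals 1. By Lemma 1(c), $(q_k)$ is nonincreasing.

The game starts in a *secret phase*, in which the players follow a schedule. In periods $1,\dots,N^*-1$, only player 1 experiments. From period $N^*$ on, everyone experiments, up to and including experiment $F+n-1$. Experiment $F$ is the last one scheduled for player 1. A player who has started to experiment is never scheduled to choose $S$, so successful players also follow the schedule.

Signals are constant until the secret phase ends. It ends in any of three ways.

- Just before a scheduled experiment $k\ge N^*$, if all experiments so far have failed, it ends with probability $1-q_k/q_{k-1}$.
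- It ends after the last scheduled experiment.
- It ends after any departure from the schedule.

From then on, all past and future outcomes are disclosed and the players follow Section C.1. The worker is the player whose deviation ended the secret phase, if there is one, and player 1 otherwise.

Under this profile, $\mathbf P(N_{\rm e}>k)=q_k$ for $k\le F+n-1$, and $N^*\le N_{\rm e}\le N^{**}$ in state $B$.

### C.3 Sequential rationality

Only the secret phase remains to be checked. Let $N^*\le k\le F$. For $k\le l<F+n-1$ we have $q_{l+1}/q_l\ge\min\{1,z_l/b\}\ge z_k/b$. Since $x_{k+d}=b^dx_k$, Lemma 1(d) gives
$$\sum_{d=1}^{n-1}x_{k+d}\,q_{k+d}\ge q_kx_k\sum_{d=1}^{n-1}z_k^d=q_ky_k. \tag{8}$$
So a round that starts with such an experiment $k$ has nonnegative expected value for the player who makes it.

**Case 1: player 1, at experiment $k$.** By (8), conforming yields at least $V_k$. Choosing $S$ makes him the worker and yields $-w_1+\delta V_k\le V_k$.

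**Case 2: player $j\ge2$, at experiment $k$.** Here $k\ge N^*$. Inequality (8) covers all his remaining scheduled rounds but the last. That round starts with an experiment $l>F$, for which $q_l=\eta$. Conforming thus yields at least $-\eta/q_k$, while deviating yields $-w_j$.

Consider the lists in which experiment 0 succeeded and $j$ is unsuccessful. Their total weight is $\lambda\ell_0b^{e}/q_k$, where $e\le k-N^*$ is the number of past experiments of $j$. By Lemma 1(a), $w_j\ge\eta/q_k$. The deviation is not profitable.

**Case 3: player $j\ge2$, scheduled to choose $S$ after $k<N^*$ experiments.** Deviating makes him the worker and yields $-y_k+\delta V_{k+1}=V_k$.

If he conforms, then for each $l=k,\dots,N^*-1$ he chooses $S$ with $L_j=\ell_0$, and player 1 makes experiment $l$ in the same round. Such a round is worth at least
$$-(\ell_0-\ell_l)+x_l=1-\ell_0-y_l.$$
By Case 2, the later rounds are worth at least $-\eta$ in expectation. Conforming thus yields at least $V_k+1-\ell_0-\eta\ge V_k$.

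### C.4 The lower bound

Let $N^*<k\le N^{**}-n$. By Lemma 1(a), $\prod_{l=k}^Fb\ge1/n$. By Lemma 1(b), at most $N^{**}-1-F\le2n-2$ factors of $\Gamma_k$ with $l>F$ differ from 1, and each is at most $1/\lambda$. Hence
$$\eta\prod_{l=k}^F\frac b{z_l}\ge n^{-2}\lambda^{2n-1}\ell_0\Gamma_k.\qquad∎$$

## D Proofs of Corollary 1 and Theorem 2

On $(0,\log n)$, the function $f$ is positive and decreasing, with inverse $v\mapsto\log s(e^{-v})$. Computing the area under its graph along the other axis gives
$$I(0)=\int_0^\infty\log\frac{1-e^{-nv}}{1-e^{-v}}\,dv=\Big(1-\frac1n\Big)\sum_{r\ge1}\frac1{r^2}=\kappa_n.$$

Let $\Lambda:=-\log b\ge\lambda$ and $\xi:=-\log(1-\ell^*)$. For $k=N^*+j$ we have $\log(\ell^*/\ell_k)>j\Lambda$. If $\ell_0\ge\ell^*$, we also have $\log(\ell^*/\ell_k)\le(j+1)\Lambda$. By (2), for $j\ge1$,
$$f\big((j+1)\Lambda+\xi\big)\le-\log z_{N^*+j}\le f(j\Lambda).$$
Comparing sums with integrals yields
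$$I\big((j+1)\Lambda+\xi\big)\le\Lambda\log\Gamma_{N^*+j}\le I\big((j-1)\Lambda\big). \tag{9}$$
In both displays, only the left inequality requires $\ell_0\ge\ell^*$.

**Proof of Corollary 1.** Taking $j=1$ in (9) gives $\Gamma_{N^*+1}\le e^{\kappa_n/\lambda}$. Apply Theorem 1(i). ∎

**Proof of Theorem 2.** We have $1-\delta\le\ell^*\le\ell_0\to0$. Hence $\xi\to0$ and
$$\ell^*/\ell^{**}=\ell^*+(1-\ell^*)s(1/\beta)\to n. \tag{10}$$
The integer $N^{**}-N^*$ differs from $\Lambda^{-1}\log(\ell^*/\ell^{**})$ by less than 1. Since $\Lambda/\lambda\to1$, it follows that $\lambda(N^{**}-N^*)\to\log n$.

Fix $t>0$, and let $k:=N^*+\lceil t/\lambda\rceil$. By (9),
$$\lambda\log(\ell_0\Gamma_k)\to I(t)-\kappa.$$
The other factors in both bounds of Theorem 1 have logarithms of size $o(1/\lambda)$.

If $t>t(\kappa)$, the limit is negative, and Theorem 1(i) gives $\mathbf P(N_{\rm e}>k)\to0$. This proves (i).

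If $0<t<t(\kappa)$, the limit is positive, and eventually $k\le N^{**}-n$ because $t<\log n$. The equilibrium of Theorem 1(ii) then eventually has $\mathbf P(N_{\rm e}>k)=1$. It also has $N_{\rm e}\ge N^*$, which covers the case $t(\kappa)=0$. Together with (i), this proves (ii). ∎

## E Proof of Theorem 3

All constants below depend only on $n$, $\lambda$ and $\rho$. The numbers $N^*$ and $y_k=1-\rho b^k$ do not depend on $\delta$. By (2) and (9), $\Gamma_{N^*}$ is bounded by a constant. Fix a reasonable equilibrium $\sigma$.

### E.1 The first inequality

We first show that $\mathbf P(N_{\rm e}\ge N^*)=1$, by the standard argument that RSV also use. Suppose that $\mathbf P(N_{\rm e}=k)>0$ for some $k<N^*$. Then there are on-path histories with $k$ experiments, ending with $n$ choices of $S$, after which a further experiment has arbitrarily small probability. By Lemma 3, $U^+$ is arbitrarily small at such histories.

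But $w_i=0$ there, so by (3), $U$ is the active player's expected payoff in our units. He secures at least $-y_k>0$ by experimenting once, and afterwards choosing $R$ only when certain of $G$. This is a contradiction.

Theorem 1(i) with $k=N^*$, together with $\ell_0\le\rho(1-\delta)/\lambda$, now gives the first inequality.

### E.2 The second inequality

We may assume that $N^{**}-n>N^*$. In the three claims below, $h\in H$ satisfies $n_{\rm e}(h)\ge N^*$, and $i$ is the active player.

**Claim 1.** *There is a constant $C_1$ such that, if $L_i(h)<\infty$, choosing $S$ at $h$ and then following $\sigma$ yields at most $C_1L_i(h)$.*

We have $L(hS)=L_i(h)$. By Proposition 1, a further experiment has probability at most $7nT^2\Gamma_{N^*}L_i(h)$. The positive terms in Lemma 3 add up to at most $\sum_{l\ge N^*}x_l\le1/\lambda$. The claim follows.

**Claim 2.** *There is a constant $W\ge1$ such that $\sigma(h)=1$ whenever $L_i(h)>W$.*

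This is clear if $L_i(h)=\infty$. Otherwise, choose an integer $r\ge1$ with $Db^r\le1/2$. By (3), choosing $S$ yields at most $1/\lambda-L_i(h)$. By Lemmas 2 to 4, choosing $R$ for $r$ turns and then following $\sigma$ yields at least $-r-L_i(h)/2$. Take $W:=2(r+1/\lambda)$.

Let $v_i(h)$ be the total weight of the lists in which $i$, and no one else, is successful. It is at most $L_j(h)$ for each $j\ne i$. It is multiplied by $b$ when another player chooses $R$, and is unchanged when another player chooses $S$. Set $\varepsilon_0:=\lambda/(2C_1+2D)$.

**Claim 3.** *If $n_{\rm e}(h)<N^{**}-n$, $L_i(h)\le\varepsilon_0$ and $\sigma(h)<1$, then $v_i(hR)\le Wb^{-n}$.*

Suppose not, and let $k:=n_{\rm e}(h)$. By Claim 2, if $i$ chooses $R$, each of the next $n-1$ players does so too. By (1) and Lemma 1(c), applied to $k+1$, this round is worth
$$\ell_k/\widehat\ell(b)-1>1/b-1\ge\lambda.$$
By Lemmas 2 and 4, choosing $R$ yields at least $\lambda-DL_i(h)>C_1L_i(h)$. In view of Claim 1, this contradicts $\sigma(h)<1$.

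We now change the measure. Let $i$ be the player who makes experiment $N^*-1$. Let $\mathbf P'$ be the law of play in state $B$ when $\sigma$ is followed, except that $i$ always chooses $R$ after that experiment. Stop the play when the number of experiments reaches $N^{**}-n$. This happens $\mathbf P'$-almost surely.

The $\mathbf P$-probability of a stopped play in the support of $\mathbf P'$ equals its $\mathbf P'$-probability times $\Pi$, the product of the numbers $\sigma(h)$ over the modified turns of $i$.

Let $\mathcal A$ be the event that $L_i\le\varepsilon_0$ at all these turns. Apply Lemma 2(a) up to experiment $N^*-1$, and then Lemma 2(b) with the maximal inequality. This gives $\mathbf P'(\mathcal A)\ge1-\ell_0/\varepsilon_0$, which is at least $1/2$ for $\delta$ close to 1.

Just after experiment $N^*-1$, we have $v_i\ge\lambda\ell^*$. On $\mathcal A$, either $\Pi=1$, or there is a last modified turn $h$ with $\sigma(h)<1$. In the second case, the updating rules, Lemma 1(a) and Claim 3 give
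$$\frac{\lambda\ell^*}{n\,\Pi}\le v_i(hR)\le Wb^{-n}.$$
In both cases $\Pi\ge\lambda b^n\ell^*/(nW)$. Since $\ell^*\ge1-\delta$,
$$\mathbf P(N_{\rm e}\ge N^{**}-n)\ge\frac{\lambda b^n}{2nW}\,(1-\delta).$$

Finally, the limit (10) also holds as $\delta\to1$ with $\lambda$ fixed. If $b^{n+1}>1/n$, it follows that $N^{**}-n>N^*$ for $\delta$ close to 1. The event $N_{\rm e}\ge N^{**}-n$ is then contained in the event $N_{\rm e}\ne N^*$, so both have probability of exact order $1-\delta$. ∎
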